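# Nested Dithered Quantization with Exactly Gaussian Error and Minimum Alphabet

Claude

*Autonomous unpublished manuscript*

## Abstract

Nested dithered quantization lets a worker describe a gradient coordinate by one of $K$ symbols when the server holds a value within distance $r$ of it. The resulting error is uniform and independent of the gradient. We ask how many symbols are needed if the error must instead be exactly $\mathcal N(0,\sigma^2)$. We show that, for every $K\ge2$, this is possible if and only if
$$2r\le (K-1)\sqrt{2\pi}\,\sigma .$$
The threshold is the same whether or not the worker knows the server's value. To our knowledge, the best earlier fixed-length quantizer has the constant $2.3548$ in place of $\sqrt{2\pi}=2.5066$, even when the worker does know it. Next, we show that every scheme on the threshold must sometimes let the server's value change its output. Our scheme does this through deliberate wrap-around errors, which become the tails of the Gaussian. For all other bounded unimodal densities, we determine the alphabet size to first order.

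## 1 Introduction

Gradients exchanged in distributed training are usually quantized, and training is easiest to analyze when the quantization error does not depend on them. Abdi and Fekri [1] obtain this property from subtractive dither. They then shorten the messages with a nested quantizer, which uses gradients already at the server as side information. Their error is uniform. Applications such as private learning, Langevin sampling and randomized smoothing call for Gaussian error [7].

The related work falls into two groups. The first uses side information through nested or modulo quantizers [1–4]. It controls the mean squared error and treats decoding into the wrong coarse bin as a failure.

The second group prescribes the law of the error, without side information that is hidden from the sender. Layered quantizers do this with a random step size [5, 6]; see [8] for vectors and [9] for a survey. Most of these results concern variable-length messages. For fixed length, the best scheme that we know is the shifted layered quantizer of Hegazy et al. [7], which is Wilson's multishift coupler [5]. Its smallest step for Gaussian error is $2\sigma\sqrt{\ln4}=2.3548\sigma$. Cubitt et al. [10] give a general lower bound on the alphabet needed to simulate a channel exactly. With shared randomness their bound is tight in rate over long blocks, but in general not for a single use.

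**Our Contributions.** We combine the requirements of the two groups and find the minimum alphabet for Gaussian error at every $r$ and $\sigma$. The lower bound of [10] is attained in a single use, even when the sender does not know where the input interval lies. The construction has two parts. First, we arrange bins of random width in periods of constant length, using complete mixability. This gives all of the Gaussian except its far tail. Next, we generate the tail by occasionally giving the same symbol to two bins at opposite ends of the interval. We also show that a decoder which never makes such errors cannot reach the threshold.

### 1.1 Notations

We write $\varphi_U$ for the density of a random variable $U$, and $\|\mu\|$ for the mass of a measure or density. We put
$$f(u)=e^{-\pi u^2},\qquad \bar F(u)=\int_u^\infty f,\qquad p(u)=2\pi u f(u)\,1\{u>0\}.$$
Thus $f$ is the Gaussian density with peak $1$, and $p=-f'$ on $(0,\infty)$ is a Rayleigh density with mean $1/2$. For $0<u<1$, let $\langle u\rangle=\min(u,1-u,1/4)$.

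## 2 Preliminaries

### 2.1 Quantization with Side Information

**Definition (Exact Scheme).** A $(K,r)$-scheme consists of a shared random variable $S$, an encoder $\mathrm{Enc}(x,S)\in\{1,\dots,K\}$ and a decoder $\mathrm{Dec}(m,y,S)\in\mathbb R$. It has error law $\mathcal E$ if
$$\mathrm{Dec}(\mathrm{Enc}(x,S),y,S)-x\sim\mathcal E\qquad\text{for all real }x,y\text{ with }|x-y|\le r .$$

Private randomness may be included in $S$. Put $L=2r$ and $\Delta=L/(K-1)$. The nested quantizer of [1], with fine step $\Delta$, coarse step $K\Delta$ and no shrinkage, sends the dithered bin index modulo $K$. It is a $(K,r)$-scheme with error law $\mathcal U[-\Delta/2,\Delta/2]$.

All our encoders partition the line in a way whose law is translation invariant. It therefore suffices to define the decoder for the *window* $J=[0,L]$. The *kernel* $W(c,x)$ of a scheme is the density of its output $c$ for the input $x\in J$. By *mirror image* we mean reflection about the midpoint of $J$.

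### 2.2 Complete Mixability

A law is *$N$-completely mixable* if there are $N$ random variables with that law whose sum is constant. For a fixed mean, this property is preserved by mixtures and weak limits [12]. We use two criteria, both also stated in [14, §2.2].

**Theorem 1** ([12], [13]).

(a) A monotone density on $[a,b]$ with mean $\mu$ is $N$-completely mixable if $a+\frac{b-a}N\le\mu\le b-\frac{b-a}N$.

(b) A density on $[a,b]$ that is at least $\frac{3}{N(b-a)}$ throughout $[a,b]$ is $N$-completely mixable.

## 3 Nested Quantization with Gaussian Error

### 3.1 The Minimum Alphabet

The following lemma is the bound of [10], also known as the maximal leakage bound, for additive noise. The extremal role of uniform noise for this quantity appears in [11].

**Lemma 2.** The error law of a $(K,r)$-scheme has a density bounded by $1/\Delta$, even if the encoder knows $y$.

Hence its variance is at least $\Delta^2/12$, and the quantizer of [1] has the least variance among exact schemes. Our main result is that the Gaussian law also meets the bound on the density.

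**Theorem 3.** Let $K\ge2$. A $(K,r)$-scheme with error law $\mathcal N(0,\sigma^2)$ exists if and only if $2r\le(K-1)\sqrt{2\pi}\,\sigma$. Equivalently, the minimum alphabet size is
$$1+\left\lceil \frac{2r}{\sqrt{2\pi}\,\sigma}\right\rceil .$$

*Remark 1.* Suppose that $P$ workers use the optimal scheme with fresh randomness in each coordinate, and that their gradients are within $\ell_\infty$-distance $r$ of a vector held by the server. The error of the averaged gradient is then exactly $\mathcal N(\mathbf 0,\frac{\Delta^2}{2\pi P}\mathbf I)$, independently of the gradients.

Necessity follows from Lemma 2. For sufficiency it is enough to treat equality. We rescale so that
$$L=K-1,\qquad\text{with target kernel } f(x-c).$$
The next two subsections describe the scheme for $K\ge3$, and Appendix C proves it exact. Appendix D treats $K=2$.

### 3.2 Random Bins with a Constant Period

Let $L\ge2$, and set
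$$N=2L,\qquad \eta=\frac1{16L},\qquad M=L-\eta,\qquad \beta=f(M).$$
Since $\beta\le e^{\pi/8-\pi L^2}$, we have
$$L^5\beta\le1.7\cdot10^{-4},\qquad \beta/\eta^2\le0.0055. \tag{1}$$

A *frame* is a tuple $(u_1,\dots,u_N)$ of nonnegative numbers with sum $L$. It describes $L$ consecutive bins. The $i$-th bin extends by $u_{2i-1}$ to the left of its *nominal point* and by $u_{2i}$ to the right. For a finite measure $\xi$ on frames, let
$$m_\xi(B)=\int\#\{i:u_i\in B\}\,d\xi .$$
We call such measures *mixable*. They include the multiples of $N$-completely mixable laws on $[0,\infty)$ with mean $1/2$. Pairing $u$ with $1-u$ shows that every measure on $[0,1]$ symmetric about $1/2$ is mixable.

The *frame encoder* of $\xi$ is used with probability $\|m_\xi\|=2L\|\xi\|$. It draws a frame in proportion to $\xi$ and reverses it with probability $1/2$. It then repeats the frame along the line, applies a uniform shift, and labels the bins cyclically with $K$ symbols. Almost surely $J$ meets exactly $K$ bins, so the decoder can output the nominal point of the bin containing $x$.

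Per unit length, the right half-widths have intensity $m_\xi$, and so do the left ones. The contribution to the kernel is therefore
$$m_\xi\big((|x-c|,\infty)\big). \tag{2}$$

We would be finished if $p$ were mixable. It is not, because frame entries are bounded. However, a truncation of $p$ becomes mixable under small changes that restore its mean.

**Lemma 4.** Let $\nu_0=p1_{(0,M)}+\mu_0-q$ satisfy $\int(u-\frac12)\nu_0(u)\,du=0$. Here $\mu_0\ge0$ is supported in $(0,1)$ and $q\ge0$ is supported in $(0,M)$. Assume that
$$q(u)\le0.7\langle u\rangle\ \text{ on }(0,1),\qquad q\le p\ \text{ on }(1,M),\qquad \|\mu_0\|+\|q\|\le30L\beta .$$
Then $\nu_0$ is mixable.

### 3.3 Generating the Tail by Wrap-Around

Set $\zeta=3\eta$ and $\delta=7\eta$. Let $T$ have density $p/\beta$ on $(M,\infty)$. The Mills bounds
$$1-\frac1{2\pi z^2}\le\frac{2\pi z\bar F(z)}{f(z)}\le1 \tag{3}$$
give $1.4\eta<\mathbb ET-L<1.6\eta$. Let $R\sim\mathcal U[\eta,2\eta]$. Let $D$ be uniform on the interval of length $\eta$ centered at $\mathbb ET-L$, so that $0.9\eta<D<2.1\eta$. These variables are independent.

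The *pattern* $P_w$ centered at $s$ is the bin $[s-1,s+1]$ with a *hole* $[s-w,s]$. The nominal point of the hole is $s-D$ if $w=\delta$, and $s-R$ if $w=\zeta$. The rest of the bin has nominal point $s+R$. The pattern $\bar P_w$ is the reflection of $P_w$ about $s$.

A *tail encoder* places patterns at spacing $L$, with a uniform shift. It fills each gap with $L-2$ unit bins, whose nominal points are uniform on their middle halves. The bins are labeled cyclically with $1,\dots,K-1$, and every hole gets the symbol $K$. There are three tail encoders:

- Type I, used with probability $\beta L$, repeats $P_\delta$.
- Type I′, used with probability $\beta L$, repeats $\bar P_\delta$.
- Type II, used with probability $2\beta L$, alternates $P_\zeta$ and $\bar P_\zeta$.

Each of the four patterns thus has intensity $\beta$ per unit length. The window meets $K-1$ bins, so a symbol is ambiguous only when two holes meet $J$. The decoder outputs nominal points, except in the cases of Table 1 and their mirror images. These cover every configuration with two visible holes.

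**Table 1.** Decoding rules. Here $s$ is the center of a pattern $P_\delta$ (type I) or $P_\zeta$ (type II).

| Rule | Type and position | Inputs | Output |
|---|---|---|---|
| 1 | I, $s\in(L,L+\delta)$ | $[0,s-L]\cup[s-\delta,L]$ | $C$ |
| 2 | I, $s\in(L,L+\delta)$ | $[s-1,s-\delta]$ | $s-\delta-R$ |
| 3 | II, $s\in(L-\zeta,L)$ | $[0,s-L+\zeta]\cup[s-\zeta,s]$ | $s-T$ |
| 4 | II, $s\in(L-\zeta,L)$ | $[s-1,s-\zeta]\cup[s,L]$ | $s-\delta-R$ |
| 5 | II, $s\in(L,L+\zeta)$ | $[s-1,s-\zeta]$ | $s-\zeta-R$ |

To obtain $C$, let $C_0=s-L-D$. If $C_0\ge-0.9\eta$, set $C=C_0$ with probability $\min\{1,f(L-C_0)/\beta\}$. In all other cases, draw $C$ with density proportional to $f(L-c)$ on $c<-0.9\eta$.

These rules distort the kernel, and we repair it with the two end bins of the frame encoder. Write a signed kernel as
$$W(c,x)=\omega(c)+\int_0^L\alpha(c,t)1\{x<t\}\,dt+\int_0^L\alpha'(c,t)1\{x>t\}\,dt, \tag{4}$$
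with *right steps* $\alpha$ supported on $t>c$ and *left steps* $\alpha'$ supported on $t<c$.

Suppose a finite union of intervals $X\subset J$ is decoded to $c$, and $c^*$ is the point of $J$ nearest to $c$. This contributes $1_X(0)+1_X(L)-1_X(c^*)$ to $\omega$. It also contributes a step at each endpoint of $X$ in $(0,L)$. The step is $+1$ if we leave $X$ there when moving away from $c$, and $-1$ if we enter it.

**Lemma 5.** Suppose that, on some event, the first bin $[0,t]$ and the last bin $[t,L]$ each have a symbol of their own. On that event, let $\Lambda(c,t)$ and $\Lambda'(c,t)$ be the respective joint densities of output and endpoint. Let $\Gamma$ be a signed kernel with
$$\omega=0,\qquad\int\alpha(c,t)\,dc=\int\alpha'(c,t)\,dc=0,\qquad\alpha\ge-\Lambda,\qquad\alpha'\ge-\Lambda'.$$
Then $\Gamma$ can be added to the kernel by changing only the decoder.

Indeed, $(\Lambda+\alpha)(\cdot,t)$ is nonnegative and has the same mass as $\Lambda(\cdot,t)$. The decoder draws its output for the bin $[0,t]$ in proportion to it, and does likewise for $[t,L]$.

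Algorithm 1 summarizes the scheme. Appendix C specifies $\xi$ and $\Gamma$.

> **Algorithm 1: Nested quantization with Gaussian error, $K\ge3$**
>
> **Initialization**
> - Use $S$ to draw a tail encoder with total probability $4\beta L$, and otherwise the frame encoder of $\xi$.
>
> **Worker**
> - Send the symbol of the bin or hole containing $x$.
>
> **Server**
> - Find the inputs in $[y-r,y+r]$ that carry this symbol.
> - For a tail encoder, use Table 1 or its mirror image if one applies.
> - For the frame encoder, use Lemma 5 if these inputs form an end bin.
> - Otherwise, output the nominal point.

In [1], every admissible $y$ leads to the same reconstruction when there is no shrinkage. For Gaussian error, this cannot hold at the optimum.

**Theorem 6.** If $2r=(K-1)\sqrt{2\pi}\sigma$, no $(K,r)$-scheme with error law $\mathcal N(0,\sigma^2)$ has an output that depends only on $(x,S)$ for all $|x-y|\le r$.

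### 3.4 Other Error Laws

**Theorem 7.** Let $g$ be a bounded unimodal density. The largest $2r$ for which a $(K,r)$-scheme has error density $g$ is $(1-o(1))(K-1)/\|g\|_\infty$ as $K\to\infty$. This can be achieved with an output that does not depend on $y$.

## 4 Numerical Comparison

Table 2 compares error variances for the same $K$ and $r$. The entries are evaluated from formulas; we ran no training experiments. The shifted layered quantizer is used with its index reduced modulo $K$ and its smallest step [7, Prop. 2] set to $\Delta$.

**Table 2.** Error variance divided by $\Delta^2$.

| Error law | Earlier scheme | Optimum |
|---|---|---|
| Uniform | $1/12=0.083$ [1] | $1/12$ |
| Gaussian | $1/(8\ln2)=0.180$ [5, 7] | $1/(2\pi)=0.159$, for every $K$ |
| Laplace | $1/(2\ln^22)=1.041$ [5, 7] | $1/2$, as $K\to\infty$ |

Stochastic rounding to $K$ levels has average variance $\Delta^2/6$ for a uniform input [1]. The optimal Gaussian scheme falls below this value, whereas the layered one lies above it.

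## 5 Conclusion

In nested quantization, Gaussian error needs exactly as many symbols as uniform error with the same peak density. Hiding the side information from the worker costs nothing, provided that the decoder may wrap around. Our frame law comes from Theorem 1, and we have not given an efficient sampler for it. We also leave open which other laws meet Lemma 2 for every $K$.

## A Proof of Lemma 2

Given $y$ and $S$, the decoder has at most $K$ outputs. Fix $z\in\mathbb R$ and an integer $k\ge1$, and let $h=L/k$. Cut the line at $z+h,\dots,z+kh$ into intervals $B_0,\dots,B_k$, closed on the left.

The probability that the input $jh$ is decoded into $B_j$ is at most the expected number of outputs in $B_j$. Sum over $j$ and write $E$ for the error. This gives
$$K\ge \Pr(E<z+h)+(k-1)\Pr(z\le E<z+h)+\Pr(E\ge z)=1+k\Pr(z\le E<z+h).$$
Hence $\Pr(z\le E<z+h)\le h/\Delta$ for all $z$ and arbitrarily small $h$. ∎

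## B Proof of Lemma 4

**A symmetric part.** Let $k(a)=p'(a)+p'(1-a)$. The function $p''(u)=4\pi^2u(2\pi u^2-3)f(u)$ changes sign at $0.691$ and increases on $[0.3,0.7]$. Hence $k$ strictly decreases on $(0,1/2)$. Its values at $0.1$, $0.2$, $0.25$ and $0.3$ are $3.69$, $1.61$, $0.42$ and $-0.74$ to two decimals. Its zero $a_1$ thus lies in $(0.25,0.3)$.

Let $\rho$ vanish outside $(0,1)$, be symmetric about $1/2$, and satisfy $\rho(0)=0$ and
$$\rho'(a)=\min\{p'(a)_+,\,-p'(1-a)\}\qquad(0<a<1/2).$$
For $a\le1/4$ we have $\rho'(a)\ge-p'(1)>1.4$. Therefore $\rho(u)\ge1.4\langle u\rangle$.

The derivative of $p-\rho$ is $A-B_0-B_1$. Here $A$ has density $k$ on $(0,a_1)$, the measure $B_0\ge0$ lives on $[a_1,1-a_1]$, and $B_1$ has density $-p'$ on $(1,\infty)$.

**Monotone pieces.** Put $Z_u=(u-\frac12)^2$. Let $b'$ have law proportional to $B_0$, and set
$$z_0=\mathbb EZ_{b'}\le\tfrac1{16},\qquad\psi_a=\mathbb E\,1_{[a,b']}.$$
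The function $p-\rho$ vanishes at $0$ and $\infty$ and has zero moment about $1/2$. So $(Z_a-z_0)A(da)$ and $(Z_b-z_0)B_1(db)$ have equal mass. Let $\gamma$ be their coupling in which $b$ decreases with $a$. Comparing derivatives gives
$$p-\rho=\int H_{a,b}\,\frac{\gamma(da,db)}{Z_b-z_0},\qquad H_{a,b}=1_{[a,b]}+\frac{Z_b-Z_a}{Z_a-z_0}\,\psi_a. \tag{5}$$
Each $H_{a,b}$ is nonincreasing on $[a,b]$ and has mean $1/2$. By Theorem 1(a), it is mixable if $(N-1)a+b\le L$.

We claim that
$$(N-1)a+\min(b,M)\le L\qquad\gamma\text{-almost everywhere}. \tag{6}$$
Put $b(s)=L-(N-1)s\ge2-3s$. It suffices to show $\gamma(b>b(s))\le\gamma(a<s)$ for $\eta/(N-1)\le s\le a_1$. The left side is at most $G(b(s))$, where
$$G(b)=\int_b^\infty Z\,dB_1=(2\pi bZ_b+2b-1)f(b)+2\bar F(b)\le2\pi b^3f(b).$$
Also $\gamma(a<s)\ge(0.16-\frac1{16})k(0.1)s\ge0.35s$ for $s\le0.1$. There are three ranges.

- For $0.1\le s\le0.2$, use $G(1.4)<0.02<0.035$.
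- For $s\le0.1$, the function $G(b(s))$ is convex, since $Z_b|p'(b)|$ decreases for $b\ge1.7$. It is below $0.35s$ at $s=0.1$. At the other endpoint, (1) gives $G(M)\le2\pi L^3\beta\le0.35\eta/(N-1)$.
- For $s\ge0.2$, compare complements. We have $\gamma(a>s)\le0.09\cdot k(0.2)\cdot0.1<0.015$, while $\gamma(b\le1.1)\ge\frac3{16}(p(1)-p(1.1))>0.021$.

This proves (6). Replace $b$ by $\min(b,M)$ in each $H_{a,b}$ of (5). We obtain
$$p1_{(0,M)}=\rho+m+\mu_1,$$
where $m$ is mixable and $\mu_1\ge0$ is supported in $(0,1)$. By (6), $b>M$ implies $a\le0.1$. Since $\|\psi_a\|\le3/4$,
$$\|\mu_1\|\le\frac{3/4}{0.0975}\int_M^\infty(Z_b-Z_M)\,dB_1\le 8\beta(2\mathbb ET-1)\le16L\beta .$$

**Removing $q$.** On $(0,1)$, write
$$\frac\rho2-q=\Big(\frac\rho2-\max\{q(u),q(1-u)\}\Big)+\big(q(1-u)-q(u)\big)_+ .$$
The first term is nonnegative and symmetric, hence mixable. The second has mass at most $\int_0^1q$.

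On $(1,M)$ the density of $m$ is $p$. Let $\theta=q/p$ there, and $\theta=0$ elsewhere. From a frame measure representing $m$, delete each frame with probability $\max_j\theta(u_j)$. This removes $q1_{(1,M)}$ together with an excess, which has weight $\max_j\theta(u_j)-\theta(u_i)$ at $u_i$. The excess has mass at most $(N-1)\int_1^Mq$. It charges $u_i$ only if another entry exceeds $1$, so it lives on $(0,L-1]$.

Altogether, $\nu_0$ is a mixable measure plus $\rho/2+\mu$. Here $\mu\ge0$ lives on $(0,L-1]$, and
$$\|\mu\|\le16L\beta+30(N-1)L\beta\le60L^2\beta .$$

**Absorbing $\mu$.** Let $w=\frac1{2(N-1)}$. Complete each value $u$ of $\mu$ to a frame, using $N-1$ entries uniform on $[v-w,v+w]$ with $v=\frac{L-u}{N-1}$. Theorem 1(a) lets us make their sum constant. These entries lie in $I=[w,1-w]$, and their intensity $\lambda$ satisfies
$$\lambda\le(N-1)^2\|\mu\|\le\frac{480L^5\beta}{N-1}\le\frac{0.7w}{4}$$
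by (1). Now
$$\frac\rho2+\mu=(\mu+\lambda)+\Big(\frac\rho2-0.7w1_I\Big)+(0.7w1_I-\lambda).$$
The first term is mixable by construction, and the second by symmetry. The third has mean $1/2$ because $\nu_0$ and all the other terms do. Its minimum on $I$ is at least $3/4$ of its maximum. As $N\ge4$, it is mixable by Theorem 1(b). ∎

## C Proof of Theorem 3 for $K\ge3$

### C.1 The Frame Measure

Imagine that every piece of a tail encoder were decoded to its nominal point. By stationarity, the contribution to the kernel would be $h(x-c)$ for an even function $h$ with $h(0)=\int h=4\beta L$. Write $D_\delta=D$ and $D_\zeta=R$. The patterns give, on $(0,\infty)$,
$$-h'=\beta\sum_{w\in\{\delta,\zeta\}}\big(\varphi_{D_w}+\varphi_{w-D_w}+\varphi_{1-R}+\varphi_R-\varphi_{R+w}+\varphi_{1+R}\big)+8\beta(L-2)1_{[1/4,3/4]} .$$

Let $V=L-\delta+D$, which is less than $M$. For $u\ge0$ define
$$\tau(u)=\beta\Pr(V<u<T),\qquad e(u)=\tau(u)-\beta\Pr(R<u<R+\delta).$$
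Then $\tau=f$ on $[M,\infty)$. Since $\mathbb ET-\mathbb EV=\delta$, we have $\int\tau=\beta\delta$ and $\int e=0$.

We want the frames to contribute $f-h-e$, evaluated at $|x-c|$. By (2), this requires $m_\xi$ to have density
$$\nu=p1_{(0,M)}+h'+\beta(\varphi_V+\varphi_{R+\delta}-\varphi_R).$$
This has mass $1-4\beta L$ and mean $1/2$. We build $\xi$ from three families.

*Long frames.* For each $U\in\{V,\ R+\delta,\ R+\delta-\zeta,\ 1-\delta-R\}$, give mass $\beta$ to frames beginning with $(L-\zeta-U,\,U)$. Their first bin has width $L-\zeta$. The other entries are pairs $(z,2v-z)$, with $v=\zeta/(N-2)$ and $z\sim\mathcal U[v/2,3v/2]$.

*Unit frames.* Use frames $(u,1-u,\dots,u,1-u)$ whose entries have intensity $2\beta/\eta$ on
$$I_0=[0.9\eta,\,9\eta]\cup[1-9\eta,\,1-0.9\eta].$$

*Remaining frames.* What is left of $\nu$ is $\nu_0=p1_{(0,M)}+\mu_0-q$, with $\mu_0=\beta(\varphi_{R+\delta}+\varphi_{R+\zeta})$. The function $q$ has four parts:

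1. Twelve uniform terms of mass $\beta$ and height $\beta/\eta$ in $[0.9\eta,1-0.9\eta]$, and the unit frames, of mass $32.4\beta$. Their density is at most $14\beta/\eta\le0.09\langle u\rangle$.
2. The small entries of the long frames, of mass $4(N-2)\beta$. Their density is at most $\frac89(N-2)^3\beta\eta^{-2}\langle u\rangle\le0.31\langle u\rangle$.
3. The unit bins of the tail encoders, of mass $4(L-2)\beta$ and density below $0.001\langle u\rangle$.
4. Five uniform terms of mass $\beta$ and height $\beta/\eta$. They are the laws of $1+R$ (twice), $L-1+4\eta+R$, $L-10\eta-R$ and $L-7\eta-R$.

The last part lies in $(1,L-8\eta]$ and has density at most $2\beta/\eta$. On that interval,
$$p\ge p(L-8\eta)=\frac\beta\eta\cdot\frac\pi8\Big(1-\frac{8\eta}L\Big)e^{7\pi\eta(2L-9\eta)}>\frac{4\beta}{\eta}.$$
Finally, $\|\mu_0\|+\|q\|=(12L+35.4)\beta\le30L\beta$. Lemma 4 now supplies the remaining frames. The same bounds, with $p\ge\rho\ge1.4\langle u\rangle$ on $(0,1)$, give
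$$\nu_0\ge p/2\quad\text{on }(0,M). \tag{7}$$

### C.2 The Correction

Let $\Gamma_+$ be $e(x-c)1\{x>c\}$, plus the nominal kernel of the inputs in Table 1, minus their actual kernel. The target kernel minus the kernel built so far is
$$\Gamma=\Gamma_++\text{(mirror image of }\Gamma_+).$$
It remains to verify the hypotheses of Lemma 5 for $\Gamma$.

**The output $C$.** The variable $C_0$ has intensity $\beta\Pr(-c<D<\delta-c)$. This equals $\beta$ on $[-0.9\eta,\eta]$, and it equals $\tau(L-c)$ for $c>\eta$. The retained values therefore have intensity $\tau(L-c)$ on $c\ge-0.9\eta$. The redrawn values have an intensity proportional to $\tau(L-c)$ on the rest of the line. The total mass is $\beta\delta=\int\tau$, so $C$ has intensity $\tau(L-c)$ everywhere.

Moreover, if $s-\delta>L-\zeta$, then $C_0>\eta$ and $C_0$ is always retained. In that case
$$(s-\delta)-C=V. \tag{8}$$

**The constant term.** The contributions to $\omega$ in $\Gamma_+$ are as follows.

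- The function $e$ gives $e(L-c)1\{c<L\}$.
- Rule 1 gives $-\tau(L-c)$.
- Rule 2 gives $\beta\Pr(R<L-c<R+\delta)$.
- Rule 5 gives $\beta\Pr(R<L-c<R+\zeta)$.
- The nominal piece $[s-\zeta,s]$ of Rule 3 gives $-\beta\Pr(R<L-c<R+\zeta)$.

All other pieces give zero, so $\omega=0$.

**The steps.** Write $[U]$ for $\beta\varphi_U(|t-c|)$. Table 3 lists every step of $\Gamma_+$. In it, $C$ has its law for the value of $s$ that puts the endpoint at $t$.

**Table 3.** Steps of $\Gamma_+$.

| Row | Side | Source | Range of $t$ | Steps |
|---|---|---|---|---|
| a | right | $e$ | $(0,L)$ | $[T]-[V]+[R]-[R+\delta]$ |
| b | right | 1, 2 | $(L-\delta,L)$ | $[t-C]-[R]$ |
| c | right | 3, 4, 5 | $(L-\zeta,L)$ | $[R]-[T]+[R+\delta]-[R]$ |
| d | right | 3, 4 | $(L-2\zeta,L-\zeta)$ | $[T-\zeta]-[R+\delta-\zeta]$ |
| e | right | 1 | $(0,\delta)$ | $[D]-[t-C]$ |
| f | right | 3 | $(0,\zeta)$ | $[\zeta-R]-[T-L+\zeta]$ |
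| g | left | 1, 2 | $(L-\delta,L)$ | $[\delta-D]-[R+\delta]$ |
| h | left | 4, 5 | $(L-\zeta,L)$ | $[R]-[R+\zeta]$ |
| i | left | 3, 4 | $(L-2\zeta,L-\zeta)$ | $[\zeta-R]-[R+\zeta]$ |
| j | left | 2 | $(L-1,L-1+\delta)$ | $[1+R]-[1-\delta-R]$ |
| k | left | 5 | $(L-1,L-1+\zeta)$ | $[1+R]-[1-\zeta-R]$ |
| l | left | 4 | $(L-1-\zeta,L-1)$ | $[1+R]-[1-\delta-R]$ |

Every row integrates to zero in $c$, as Lemma 5 requires.

**Nonnegativity.** By symmetry, it suffices to show $\alpha\ge-\Lambda$. The right steps of $\Gamma$ are rows a–f, together with rows g–l with $t$ replaced by $L-t$. Put $u=t-c$. Then $\Lambda(c,t)$ is the intensity of frame bins with right half-width $u$ and total width at least $t$.

For $t>L-\zeta$, only rows a–c occur. By (8) they sum to zero.

Now let $t<L-\zeta$. The term $-[R]$ in row b cancels against row a. The negative terms of rows a, d and l are covered by the four kinds of long frames, whose long bins have width $L-\zeta$.

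The negative part of row e is at most $\beta f(L-t+u)/\bar F(L+0.9\eta)$, on $u>t+0.9\eta$. That of row f is at most $p(u+L-\zeta)$, on $u>2\eta$. Both bounds decrease in $u$ after division by $f(u)$. Evaluating at the left endpoints and using (3), their sum is at most
$$(0.51+0.40)\frac\beta\eta f(u)\le\frac\beta\eta f(u). \tag{9}$$

After reflection, rows g–k have $t<1$. For each $t$, their negative terms have disjoint supports in $I_0$ and height $\beta/\eta$. The unit frames cover these terms together with the part of (9) with $u\le9\eta$.

For $9\eta<u<M$, every bin with right half-width $u$ is wider than $\delta$. By (7) and (1), the remaining frames supply at least $\pi uf(u)\ge(\beta/\eta)f(u)$, which covers (9). For $u>M$, the positive term $[T]=p(u)$ of row a covers it.

Lemma 5 therefore applies, and the resulting kernel is $f(x-c)$. A fixed $x$ is almost surely not a bin or hole endpoint, so this holds for every $x\in J$. ∎

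## D Proof of Theorem 3 for $K=2$

Here $L=1$. In the form (4), the target has $\alpha=p(t-c)$ and $\alpha'=p(c-t)$. Its constant term is symmetric about $1/2$, has integral zero, and equals
$$\omega(c)=f(1-c)\quad(c<0),\qquad\omega(c)=f(c)+f(1-c)-1\quad(0\le c\le1).$$

With $k$ and $a_1$ as in Appendix B, $\omega''=-k$. So $\omega$ is concave on $(0,a_1)$ and decreasing on $(a_1,1/2)$. Its only zero in $(0,1/2)$ is $c_0\approx0.2345$. Hence
$$\varepsilon:=\int\omega_-=\int\omega_+=1-2c_0-2\bar F(c_0)+2\bar F(1-c_0)\in(0.0293,\,0.0294).$$
We have $\omega_-\le|\omega(1/2)|<0.0882$. The tangent at $0.06$, with value $0.0510$ and slope $-0.005$, gives $\omega_+<0.052$.

**Two couplings.** We claim that there are densities $a(c,\theta)$ and $b(c,\theta)$, for $0<\theta<1/2$, with these properties:

- The density $a$ has marginals $\omega_-(c)$ and $2\varepsilon$, and $a\le\min\{p(c-\theta),\,p(\theta+\frac12-c)\}$.
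- The density $b$ has marginals $\omega(c)1\{c<c_0\}$ and $\varepsilon$, and $b\le p(\theta-c)$.

In each case, start from the increasing coupling $\theta_0(c)$ of the two marginals. Add independent triangular noise on $[-w,w]$, with $w<1/4$, and reflect the result into $[0,1/2]$. This preserves the uniform marginal. The conditional density of $\theta$ is at most $2\chi/w^2$, where $\chi=(w-|\theta-\theta_0|)_+$. We will also use
$$p(u)\ge5.6\min(u,0.19)\qquad(0\le u\le1/2).$$

For $a$, the function $\theta_0(c)+\frac14-c$ is odd about $1/2$ and concave on $[1/2,1-c_0]$. Its values at the ends of that interval are $0$ and $-0.0155$. At $c=0.65$ its value is below $0.046$ and its slope lies in $(-0.08,0)$. Its modulus is therefore below $0.06$. Take $w=0.19$. Where $\chi>0$, both $c-\theta$ and $\theta+\frac12-c$ are at least $\chi$, while $a\le4.9\chi$. This gives the bound.

For $b$, we first show $\theta_0(c)-c\ge0.14$.

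- For $c\le-0.14$ this is immediate.
- For $-0.14\le c\le0$, use $\varepsilon\theta_0\ge\bar F(1)-f(1)|c|$. This gives $\theta_0-c\ge0.207-0.475|c|$.
- On $[0,c_0]$, the derivative $\omega/\varepsilon-1$ changes sign once, from positive to negative. Both end values exceed $0.2$.

Take $w=0.14$. Where $\chi>0$ we have $u=\theta-c\ge\chi$ and $b\le5.4\chi$, which settles $u\le1/2$. For $u>1/2$ we have $c<0$ and $b\le14.3f(u+\frac12)\le p(u)$. This proves the claim.

**The scheme.** The encoder labels a uniformly shifted grid with alternating symbols. The grid has step $1/2$ with probability $\varepsilon$, and step $1$ otherwise.

With step $1/2$, the window contains two thresholds, $\theta$ and $\theta+\frac12$. Decode the middle interval according to $a(\cdot,\theta)$. Decode its complement according to $b(\cdot,\theta)$ or the mirror image of $b$, with probability $1/2$ each. This produces exactly the constant term $\omega$.

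The right steps still missing are
$$p(t-c)-b(c,t)\quad(t<\tfrac12),\qquad p(t-c)-a(c,t-\tfrac12)+b(c,t-\tfrac12)\quad(t>\tfrac12).$$
They are nonnegative and have mass $1-\varepsilon$ for each $t$. The same holds for the left steps. With step $1$, the window contains one threshold $t$, with density $1-\varepsilon$. Decode $[0,t]$ according to the missing right steps, and $[t,L]$ according to the missing left steps. The kernel is then $f(x-c)$. ∎

## E Proof of Theorem 6

Normalize as in Section 3.1, and suppose the output is $F(x)=F(x,S)$. Let $\mu(B)$ be the expected number of symbols decoded into $B$ for the window $J$.

The measure $\mu$ has mass $K$ and dominates $f(x-c)\,dc$ for each rational $x\in J$. Since $\int\sup_{x\in J}f(x-c)\,dc=1+L=K$, its density is this supremum. The same domination holds if we count only the distinct values $F(x)$ at rational $x\in J$. So $F$ almost surely takes $K$ values on these points.

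Next, $\mu((-\infty,0))=1/2=\Pr(F(0)<0)$. Hence, almost surely, any output to the left of $0$ equals $F(0)$. Apply this to the windows $[x,x+L]$ for rational $x\in J$. Each contains the input $L$. On the event $F(L)<0$, we get $F(x)=F(L)$ for all these $x$. This event has positive probability, and $K\ge2$, which is a contradiction. ∎

## F Proof of Theorem 7

Lemma 2 gives the upper bound. For the construction, place the mode at $0$ and put $n=K-1$. Let $q_\pm$ be the quantile functions of nonnegative variables with survival functions $g(\mp u)/\|g\|_\infty$. Then $\int_0^1(q_-+q_+)=1/\|g\|_\infty$.

For $w\in(0,1)$, form $n$ consecutive bins. The $i$-th has left and right half-widths $q_-(v_i)$ and $q_+(v_i)$, where $v_i=(i-1+w)/n$. By monotonicity, their total length satisfies
$$\ell(w)\ge\ell_0:=n\int_0^{1-1/n}(q_-+q_+)=(1-o(1))\frac n{\|g\|_\infty}.$$

Draw $w$ with density $\|g\|_\infty\ell(w)/n$. Repeat the bins periodically, shift them uniformly and label them cyclically with $K$ symbols. Bins with parameter in $dv$ then have intensity $\|g\|_\infty\,dv$ per unit length, so decoding to the nominal point gives error density $g$. A window shorter than $\ell_0$ meets at most $K$ consecutive bins. The decoder therefore always finds the bin containing $x$, whatever the admissible $y$. ∎
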